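\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{On the Missing Factor for Vector-Valued Martingales\\ and Arbitrary Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare martingales in $\R^d$ with Gaussian vectors, with constants that do not depend on $d$. Suppose that the increments have Euclidean length at most $b$, and let $V_k$ be one third of the observed plus two thirds of the predictable quadratic covariation. The probability that the martingale leaves a convex set while $V_k\preceq\Sigma$ is at most $e$ times the probability that a centered Gaussian vector with covariance $\Sigma+6b^2I+3b^2\log(I+\Sigma/b^2)$ lies outside that set. The logarithmic term cannot be dropped. A version with constant $5.12$ holds for all square integrable martingales, provided that increments longer than $b$ receive larger weights in $V_k$. The proofs combine a new supermartingale with a multivariate form of the Bentkus--Pinelis tail comparison.
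\end{abstract}

\section{Introduction}\label{sec:intro}

Confidence regions, simultaneous tests and sequential procedures all require bounds on the probability that a sum or a martingale leaves a convex set. When the set is a half-line, the Cram\'er--Chernoff method gives $e^{-z^2/2}$ at $z$ standard deviations, and so misses the factor $1/z$ in the normal tail \citep{talagrand1995}. \citet{pinelis1998,pinelis2006} and \citet{bentkus2004} restore this factor by using a power of a hinge function in place of the exponential. Their method has two steps. Expectations of hinge functions are first compared with those of an extremal random variable $Y$. One then uses the inequality
\begin{equation}\label{eq:scalar}
\inf_{\lambda\ge0}\E\big[(1+\lambda(Y-x))_+^\alpha\big]\le c_\alpha\,\PP(Y\ge x),\qquad c_\alpha:=\Gamma(\alpha+1)(e/\alpha)^\alpha,
\end{equation}
which holds when $Y$ has a log-concave survival function.

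Our aim is to carry out both steps in $\R^d$, for every convex set, without a constant factor in front of the covariance and without constants that depend on $d$. The closest earlier results are of three kinds.
\begin{enumerate}
\item \emph{Half-lines.} \citet{kuchibhotla2024} restores the missing factor in the Freedman and Azuma--Hoeffding inequalities for real supermartingales, on the event that a random variance process stays below a given level. That paper, which is our starting point, observes that the Bentkus method has no counterpart of the exponential supermartingale. It asks how far Cram\'er--Chernoff bounds can be upgraded in general.
\item \emph{Particular norms.} \citet{pinelis1994} bounds the Euclidean tail of an orthogonal projection of a Rademacher vector by $2e^3/9$ times a chi tail. \citet{js2026} treat the Euclidean norm of martingales with deterministic bounds on the increments. \citet{tropp2026} compares the largest eigenvalue of a matrix martingale with that of a Gaussian matrix. These arguments use the structure of the function being bounded.
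\item \emph{All norms, with an inflated variance.} A Rademacher sum is dominated in the convex order by $\sqrt{\pi/2}$ times the corresponding Gaussian sum \citep[Section 4.2]{lt1991}. Strengthening Talagrand's comparison theorem, \citet{vanhandel2025} shows that every sub-Gaussian vector is dominated in the same sense by a universal multiple of a Gaussian vector. A constant factor in the variance changes the exponent of the tail bound, which costs much more than the missing factor.
\end{enumerate}
Berry--Esseen bounds, such as those of \citet{wu2026} and \citet{su2026} for martingales and rectangles, or of \citet{ling2026} for independent summands and convex sets, keep the exact covariance. Their error is additive, however, so they do not control probabilities smaller than that error.

Theorem~\ref{thm:main} below has a multiplicative error, equal to $e$, and it enlarges the covariance only additively. For increments of length at most one, an eigenvalue $n$ becomes $n+O(\log n)$. We show that a correction of this order is necessary.

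\paragraph{On the Proof Techniques.}
\citet{delyon2009} used the inequality $e^{y-y^2/6}\le1+y+y^2/3$ to show that every square integrable martingale is sub-Gaussian with respect to a mixture of its observed and predictable variations. We substitute a directional derivative for $y$ and apply both sides to a convex function smoothed by a Gaussian. This Gaussian carries the covariance that has not yet been spent, as in the Lindeberg argument of \citet{kuchibhotla2024}. The remainder is a fourth derivative, which can be negative. We bound it from below by a second derivative whose coefficients are the differential of the matrix logarithm. The errors then telescope in the semidefinite order, and the result is a supermartingale for each convex function.

For the second step, we write the complement of the convex set as a union of half-spaces, and give each half-space its own hinge and its own slope. The maximum of these hinges divides $\R^d$ into convex cells. At the optimal slopes, \eqref{eq:scalar} can be applied in each cell separately.

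\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $Z_\Gamma$ for a centered Gaussian vector with covariance $\Gamma$. The relation $X\cx Y$ means that $\E f(X)\le\E f(Y)$ for all convex $f:\R^d\to\R$. Convex sets are assumed to be Borel. For $\Sigma\succeq0$ and $b>0$, we set
\begin{equation}\label{eq:Sigmab}
\Sigma_b:=\Sigma+6b^2I+3b^2\log(I+\Sigma/b^2),
\end{equation}
where $\log$ is the matrix logarithm.

\section{A Freedman-style Inequality for Convex Sets}\label{sec:freedman}

Let $(X_i,\F_i)_{i\ge1}$ be a square integrable martingale difference sequence in $\R^d$, and put
\[
S_k=\sum_{i=1}^kX_i,\qquad [S]_k=\sum_{i=1}^kX_iX_i^\top,\qquad \langle S\rangle_k=\sum_{i=1}^k\E[X_iX_i^\top|\F_{i-1}].
\]
In this section the variance process is Delyon's,
\[
V_k:=\tfrac13[S]_k+\tfrac23\langle S\rangle_k.
\]
Its expectation is the covariance matrix of $S_k$. Our main result is the following.

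\begin{theorem}\label{thm:main}
Suppose that $|X_i|\le b$ almost surely for all $i$. Let $\Sigma\succeq0$ and $\Gamma\succeq\Sigma_b$ be deterministic matrices. Then, for every convex set $K\subseteq\R^d$,
\begin{equation}\label{eq:main}
\PP\big(S_k\notin K\text{ and }V_k\preceq\Sigma\text{ for some }k\ge0\big)\le e\,\PP(Z_\Gamma\notin K).
\end{equation}
Moreover, if $V_n\preceq\Sigma$ almost surely, then $S_n\cx Z_\Gamma$.
\end{theorem}

The proof is given in Sections~\ref{app:smoothing}--\ref{app:main}. The set $K$ need not be symmetric or bounded. By a linear change of variables, the ball of radius $b$ can be replaced by any centered ellipsoid that contains the increments.

To see the missing factor, take $K=\{y:\langle u,y\rangle<x\}$ with $|u|=1$ and $x\ge0$. Put $v=u^\top\Sigma u$ and $w=6b^2+3b^2\log(1+v/b^2)$. By concavity of the logarithm, $u^\top\Sigma_bu\le v+w$. With $\Gamma=\Sigma_b$, the right side of \eqref{eq:main} is therefore at most a universal multiple of $1-\Phi(x/\sqrt v)$ whenever $w\le v$ and $x\le v/\sqrt w$. For $b=1$ and $v=n$, this covers deviations up to order $n/\sqrt{\log n}$.

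The passage from convex functions to probabilities cannot be made by applying \eqref{eq:scalar} to a norm of $Z_\Gamma$, because the survival function of that norm need not be log-concave. We use the following extension of \eqref{eq:scalar}, in which the constant is unchanged.

\begin{theorem}\label{thm:majorant}
Let $Y$ have a log-concave density on $\R^d$, let $\ell_1,\dots,\ell_m$ be nonconstant affine functions, and let $\alpha\ge1$. Then
\begin{equation}\label{eq:majorant}
\inf_{\lambda\in[0,\infty)^m}\E\Big[\max_{j\le m}\big(1+\lambda_j\ell_j(Y)\big)_+^\alpha\Big]\le c_\alpha\,\PP\Big(\max_{j\le m}\ell_j(Y)\ge0\Big).
\end{equation}
Consequently, if $X\cx Y$, then $\PP(X\notin K)\le e\,\PP(Y\notin K)$ for every convex set $K$.
\end{theorem}

Theorem~\ref{thm:majorant} is proved in Section~\ref{app:majorant}. For $X=\E Y$, its last assertion is the log-concave form of the inequality of \citet{grunbaum1960}, and the exponential distribution shows that $e$ is best possible there. Maxima of separately scaled hinges have been used to approximate joint chance constraints \citep{chen2010}. Partitions into convex cells appear in the study of the convex order in \citet{kleiner2024}, and in \citet{hua2026}, where the log-concavity of a Gaussian restricted to a cell is also used.

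We next examine how much Theorem~\ref{thm:main} can be improved. Sums of many short Rademacher steps show that, for closed $K$, the supremum of the left side of \eqref{eq:main} over all admissible martingales is at least $\PP(Z_\Sigma\notin K)$. The reflection principle for the simple random walk shows that $e$ cannot be replaced by a constant below $2$. The logarithm in \eqref{eq:Sigmab} is also needed, whatever constant is allowed in place of $e$.

\begin{proposition}\label{prop:optimal}
There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ be an integer, $0\le w<c\log n$ and $C<\infty$. Then there exist a dimension $d$, a martingale in $\R^d$ with $|X_i|\le1$ and $V_N=nI$ almost surely at a fixed time $N$, and an $\ell_1$-ball $K$, such that
\[
\PP(S_N\notin K)>C\,\PP(Z_{(n+w)I}\notin K).
\]
The relation $S_N\cx Z_{(n+w)I}$ fails for such a martingale already when $d=1$.
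\end{proposition}

The proof is in Section~\ref{app:optimal}. The inequality of \citet{freedman1975} involves only $\langle S\rangle_k$. A purely Gaussian bound is impossible in that form, because of Poisson tails, but the following holds.

\begin{corollary}\label{cor:freedman}
Suppose that $|X_i|\le b$ almost surely for all $i$. Let $\Sigma\succeq0$ and $\delta,\eta\in(0,1)$, and put $\Lambda=(1+\delta)\Sigma+(2\delta)^{-1}b^2\log(d/\eta)I$. Then, for every convex set $K$,
\[
\PP\big(S_k\notin K\text{ and }\langle S\rangle_k\preceq\Sigma\text{ for some }k\ge0\big)\le e\,\PP(Z_{\Lambda_b}\notin K)+\eta.
\]
\end{corollary}

This follows from Theorem~\ref{thm:main} and the matrix Freedman inequality; see Section~\ref{app:freedman}.

\section{The Azuma--Hoeffding Inequality in Every Norm}\label{sec:azuma}

Let $(\xi_i,\F_i)_{i\ge1}$ be real martingale differences with $|\xi_i|\le1$, and let $a_i\in\R^d$ be $\F_{i-1}$-measurable. For $X_i=\xi_ia_i$ we have $V_k\preceq\sum_{i\le k}a_ia_i^\top$, so Theorem~\ref{thm:main} gives the following.

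\begin{corollary}\label{cor:azuma}
If $|a_i|\le b$ almost surely for all $i$, then for all deterministic $\Sigma\succeq0$ and $\Gamma\succeq\Sigma_b$, and every convex set $K$,
\[
\PP\left(\sum_{i=1}^k\xi_ia_i\notin K\text{ and }\sum_{i=1}^ka_ia_i^\top\preceq\Sigma\text{ for some }k\ge0\right)\le e\,\PP(Z_\Gamma\notin K).
\]
If $\sum_{i\le n}a_ia_i^\top\preceq\Sigma$ almost surely, then $\sum_{i\le n}\xi_ia_i\cx Z_\Gamma$.
\end{corollary}

We have not seen this statement even for independent signs and deterministic vectors. Here are three applications.

\paragraph{Norms of Sums.}
If $\sum_{i\le n}a_ia_i^\top\preceq\Sigma$, then every norm $\|\cdot\|$ on $\R^d$ satisfies
\[
\E\Big\|\sum_{i=1}^n\xi_ia_i\Big\|\le\E\|Z_\Sigma\|+b\sqrt{6+3\log(1+\lambda_{\max}(\Sigma)/b^2)}\;\E\|Z_I\|.
\]
The leading constant is $1$ rather than $\sqrt{\pi/2}$. For the maximum norm, $\E\|Z_I\|\le\sqrt{2\log(2d)}$. An argument through the Euclidean Wasserstein bounds for independent summands \citep{emz2020} would have $\sqrt d$ in its place.

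\paragraph{Self-Normalized Sums.}
Let $X_1,\dots,X_n$ be independent, symmetric and nonzero, with no moment assumption. Put $\widehat\Sigma=\sum_iX_iX_i^\top$ and $b=\max_i|X_i|$. Let $K$ be any convex set, chosen measurably from $(\widehat\Sigma,b)$, whose complement has measure at most $\delta/e$ under $N(0,\widehat\Sigma_b)$. Conditioning on the pairs $\{X_i,-X_i\}$ gives $\PP(\sum_iX_i\notin K)\le\delta$. This is an analogue, for all convex acceptance regions, of the bound of \citet{pinelis1994} for Hotelling's statistic.

\paragraph{Time-Uniform Bounds.}
A real martingale can be treated as a vector by recording its path. Let $n=2^m$, and index the coordinates by the dyadic subintervals of $\{1,\dots,n\}$, as in the binary tree mechanism of \citet{dwork2010}. Let $a_i$ be the indicator of the $m+1$ intervals that contain $i$. Then $b^2=m+1$, and $\Sigma=\sum_ia_ia_i^\top$ satisfies $\Sigma_b\preceq\Sigma+wI$ with $w=(m+1)(6+3\log(1+n))$. Each partial sum $\xi_1+\dots+\xi_k$ is a sum of at most $m+1$ coordinates of $\sum_i\xi_ia_i$. Hence, for every convex set $K\subseteq\R^n$ of paths,
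\[
\PP\big((\xi_1+\dots+\xi_k)_{k\le n}\notin K\big)\le e\,\PP\big((W_k+\zeta_k)_{k\le n}\notin K\big).
\]
Here $W$ is a standard Brownian motion, and $\zeta$ is an independent centered Gaussian process, not depending on $K$, with $\operatorname{Var}(\zeta_k)\le(m+1)w=O(\log^3n)$. This covers one-sided and two-sided boundaries of any shape, as well as scan statistics. The bound has no additive error, however small the probability is.

\section{Unbounded Martingale Increments}\label{sec:unbounded}

\citet{dvz2001} removed the boundedness assumption from Freedman's inequality by entering the large increments into the variance process. The same can be done for Theorem~\ref{thm:main}. Fix $b>0$, write $U_i=X_iX_i^\top\mathbf 1\{|X_i|\le b\}$ and $U_i'=X_iX_i^\top\mathbf 1\{|X_i|>b\}$, and define
\[
V_k^{(b)}:=\sum_{i=1}^k\Big(\tfrac13U_i+\tfrac23\E[U_i|\F_{i-1}]+\tfrac53U_i'+\tfrac53\E[U_i'|\F_{i-1}]\Big).
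\]
This equals $V_k$ when the increments are bounded by $b$.

\begin{theorem}\label{thm:unbounded}
Let $(X_i,\F_i)_{i\ge1}$ be any square integrable martingale difference sequence in $\R^d$. For every $b>0$, all deterministic $\Sigma\succeq0$ and $\Gamma\succeq\Sigma_b$, and every convex set $K$,
\[
\PP\big(S_k\notin K\text{ and }V_k^{(b)}\preceq\Sigma\text{ for some }k\ge0\big)\le\frac{3e^4}{32}\,\PP(Z_\Gamma\notin K).
\]
Moreover, if $V_n^{(b)}\preceq\Sigma$ almost surely, then $S_n\cx Z_\Gamma$.
\end{theorem}

The constant is $c_4=3e^4/32<5.12$, and the proof is in Section~\ref{app:main}. For i.i.d.\ increments with a fixed distribution, take $b\to\infty$ with $b^2\log n=o(n)$. Then $V_n^{(b)}/n$ converges in probability to the covariance of $X_1$, and the correction in \eqref{eq:Sigmab} is $o(n)$ when $\Sigma=O(n)$. Thus two moments suffice for the covariance in the bound to be asymptotically exact.

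In the other direction, letting $b\downarrow0$ gives, for every positive definite $\Sigma$,
\[
\PP\big(S_k\notin K\text{ and }[S]_k+\langle S\rangle_k\preceq\Sigma\text{ for some }k\ge0\big)\le5.12\,\PP(Z_{5\Sigma/3}\notin K).
\]

\section{Comments and Conjectures}\label{sec:comments}

Our results do not contain those of \citet{kuchibhotla2024}. On the real line, those results allow supermartingales that are bounded only from above, and they give Poisson tails for very large deviations. Likewise, Theorem~\ref{thm:unbounded} is a Gaussian counterpart of the Poisson inequality conjectured at the end of that paper, and does not imply it.

Although our constants are free of $d$, the length $b$ is Euclidean and often grows with $d$ in applications. Proposition~\ref{prop:optimal} shows that a correction of this kind is unavoidable if all convex sets are to be covered. For a particular norm, a weaker notion of size may suffice. For instance, the comparison of \citet{tropp2026} uses spectral bounds on the increments, and is not implied by ours.

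We leave three questions open. The first is the best constant in \eqref{eq:main}, which lies in $[2,e]$. The second concerns the logarithm. The martingale in Proposition~\ref{prop:optimal} chooses its step sizes adaptively, and we \emph{conjecture} that $\sum_i\varepsilon_ia_i\cx Z_{\Sigma+Cb^2I}$ for independent signs $\varepsilon_i$ and deterministic $a_i$. Here $\Sigma=\sum_ia_ia_i^\top$, $b=\max_i|a_i|$, and $C$ is universal.

The third is whether a bound on the moment generating function is enough. Suppose that $\E[e^{\langle\theta,X_i\rangle}|\F_{i-1}]\le e^{|\theta|^2/2}$ for all $\theta\in\R^d$. Is it true that $S_n\cx Z_{(n+o(n))I}$, uniformly in $d$? The theorem of \citet{vanhandel2025} gives this with $Cn$ in place of $n+o(n)$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
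\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``On the Missing Factor for Vector-Valued Martingales and Arbitrary Convex Sets''
\end{center}

\section{Proof of Theorem~\ref{thm:majorant}}\label{app:majorant}

\paragraph{One half-space.}
We recall the standard argument for \eqref{eq:scalar}, with $x=0$. Let $\xi$ be a real random variable with a log-concave density. Then $G(y)=\PP(\xi\ge y)$ is continuous and log-concave. We claim that
\begin{equation}\label{eq:one}
\inf_{s\ge0}\E[(1+s\xi)_+^\alpha]\le c_\alpha G(0).
\end{equation}
If $G(0)=0$, let $s\to\infty$. Otherwise $G(y)\le G(0)e^{-\theta y}$ for all $y$ and some $\theta\ge0$. If $\theta=0$, then $G(0)=1$ and we take $s=0$, noting that $c_\alpha\ge1$. If $\theta>0$, take $s=\theta/\alpha$ to get
\[
\E[(1+s\xi)_+^\alpha]=\int_0^\infty\alpha u^{\alpha-1}G\Big(\frac{u-1}{s}\Big)du\le G(0)\int_0^\infty\alpha u^{\alpha-1}e^{-\alpha(u-1)}du=c_\alpha G(0).
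\]

\paragraph{Finitely many half-spaces.}
We may assume that no $\ell_j$ is a positive multiple of another. Let $J(\lambda)$ denote the expectation in \eqref{eq:majorant}. Fix $\epsilon\in(0,1)$, and let $\lambda$ minimize the continuous function $J$ on $[\epsilon,1/\epsilon]^m$. The sets
\[
C_j=\{y:\lambda_j\ell_j(y)>\lambda_k\ell_k(y)\text{ for all }k\ne j\}
\]
are convex and disjoint, and they cover $\R^d$ up to finitely many hyperplanes. With these sets held fixed, define the convex functions
\[
\phi_j(s)=\E\big[(1+s\ell_j(Y))_+^\alpha\mathbf 1\{Y\in C_j\}\big],\qquad s\ge0.
\]
Then $J(\lambda)=\sum_j\phi_j(\lambda_j)$.

For $y\in C_j$, the index $j$ remains a maximizer under small changes of $\lambda$. Dominated convergence therefore gives $\partial_jJ(\lambda)=\phi_j'(\lambda_j)$. By the minimality of $\lambda$, we have $\phi_j'(\lambda_j)(s-\lambda_j)\ge0$ for all $s\in[\epsilon,1/\epsilon]$. Since $\phi_j$ is convex, $\lambda_j$ minimizes $\phi_j$ on that interval.

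If $s\ge0$ and $s'$ is the nearest point to $s$ in $[\epsilon,1/\epsilon]$, then for all real $z$,
\[
(1+s'z)_+^\alpha-(1+sz)_+^\alpha\le\omega_\epsilon(z):=(1+\epsilon|z|)^\alpha-(1-\epsilon|z|)_+^\alpha+\mathbf 1\{|z|<\epsilon\}.
\]
Thus $\phi_j(\lambda_j)\le\inf_{s\ge0}\phi_j(s)+\E\,\omega_\epsilon(\ell_j(Y))$.

When $\PP(Y\in C_j)>0$, the conditional density of $Y$ given $Y\in C_j$ is log-concave. So is the conditional density of $\ell_j(Y)$, because marginals preserve log-concavity \citep{prekopa1973}. Applying \eqref{eq:one} in each cell, we obtain
\[
J(\lambda)\le c_\alpha\sum_{j=1}^m\PP\big(Y\in C_j,\ \ell_j(Y)\ge0\big)+\sum_{j=1}^m\E\,\omega_\epsilon(\ell_j(Y)).
\]
The first sum is at most $\PP(\max_j\ell_j(Y)\ge0)$, and the second tends to zero with $\epsilon$. This proves \eqref{eq:majorant}.

\paragraph{General convex sets.}
Let $Q$ be a set function with values in $[0,1]$ that is monotone and continuous along increasing unions. Suppose that $Q(U)\le c\,\PP(Y\in U)$ for some $c\ge1$ and every finite union $U$ of closed half-spaces. We claim that
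\begin{equation}\label{eq:extend}
Q(K^c)\le c\,\PP(Y\notin K)\quad\text{for every convex set }K.
\end{equation}
If $K$ is closed, its complement is a countable union of open half-spaces. Their boundaries are null for $Y$, so the claim follows by passing to the limit. If $K$ has nonempty interior, apply this to closed convex sets that increase to the interior; the boundary of $K$ is null for $Y$. If $K$ has empty interior, the right side equals $c\ge1$.

Finally, $\max_j(1+\lambda_j\ell_j)_+$ is convex and is at least $1$ on $U=\{\max_j\ell_j\ge0\}$. If $X\cx Y$, then \eqref{eq:majorant} with $\alpha=1$ gives $\PP(X\in U)\le e\,\PP(Y\in U)$, and \eqref{eq:extend} completes the proof.\qed

\section{Gaussian Smoothing of Convex Functions}\label{app:smoothing}

Let $f:\R^d\to\R$ be convex and of polynomial growth, and write $F_R(y)=\E f(y+Z_R)$. By Jensen's inequality, $f\le F_R\le F_{R'}$ whenever $0\preceq R\preceq R'$. For positive definite $R$, the function $F_R(y)$ is smooth in $(y,R)$.

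For a $d\times d$ matrix $N$, put $\Delta_N=\sum_{j,k}N_{jk}\partial_j\partial_k$. This operator depends only on the symmetric part of $N$. We write $\partial_x$ for the derivative in direction $x$, so that $\partial_x^2=\Delta_{xx^\top}$. We have $\Delta_HF_R\ge0$ for $H\succeq0$, and along a smooth path of positive definite matrices,
\begin{equation}\label{eq:heat}
\frac{d}{dt}F_{R_t}=\frac12\Delta_{R_t'}F_{R_t}.
\end{equation}

The first two parts of the next lemma express the displacement convexity of $\mu\mapsto\int f\,d\mu$ \citep{mccann1997}. It matters that $N$ need not be symmetric.

\begin{lemma}\label{lem:convex}
Let $R\succ0$, let $N$ be any $d\times d$ matrix, and put $E=NR^{-1}N^\top$. Then:
\begin{enumerate}
\item[(i)] $F_R+\Delta_NF_R\le F_{R+N+N^\top+E}$;
\item[(ii)] $\Delta_N^2F_R\ge-\Delta_EF_R$;
\item[(iii)] for $H\succeq0$, $x\in\R^d$ and $h=\Delta_HF_R$, we have $(1+\partial_x+\frac13\partial_x^2)h\ge(\frac14-\frac13x^\top R^{-1}x)h$.
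\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto\E f(y+Z_R+tNR^{-1}Z_R)$ is convex, and it equals $F_{R+t(N+N^\top)+t^2E}(y)$. By \eqref{eq:heat}, its first two derivatives at $0$ are $\Delta_NF_R(y)$ and $\Delta_N^2F_R(y)+\Delta_EF_R(y)$. The tangent line inequality at $t=1$ gives (i), and nonnegativity of the second derivative gives (ii).

For (iii), note that $\Delta_Hf$ is a nonnegative measure of polynomial growth. So $h$ is a nonnegative mixture of translates of the density $\varphi$ of $Z_R$. With $u=-x^\top R^{-1}y$,
\[
(1+\partial_x+\tfrac13\partial_x^2)\varphi(y)=\big(1+u+\tfrac13u^2-\tfrac13x^\top R^{-1}x\big)\varphi(y),
\]
and $1+u+u^2/3\ge1/4$ for every real $u$.
\end{proof}

For $T\succ0$, the differential of the matrix logarithm at $T$ is
\[
\D_T[A]=\int_0^\infty(T+sI)^{-1}A(T+sI)^{-1}\,ds.
\]
The map $A\mapsto\D_T[A]$ preserves the semidefinite order. The logarithm is operator monotone and operator concave \citep[Chapter V]{bhatia1997}. In particular,
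\begin{equation}\label{eq:concave}
\D_T[A]\preceq\log T-\log(T-A)\qquad\text{for }0\preceq A\prec T.
\end{equation}
The next lemma chooses the antisymmetric part of $N$ so that the error $E$ in Lemma~\ref{lem:convex} is bounded by an increment of the logarithm.

\begin{lemma}\label{lem:matrix}
For $T\succ0$ and symmetric $A$, there is a matrix $N$ such that
\[
N+N^\top=2A\qquad\text{and}\qquad NT^{-1}N^\top\preceq\tfrac43\D_T[A^2].
\]
\end{lemma}

\begin{proof}
Put $P(s)=s(T+sI)^{-1}$. Then $P(0)=0$, $P(\infty)=I$ and $P'(s)=T(T+sI)^{-2}$. Define
\[
N=2\int_0^\infty P(s)AP'(s)\,ds.
\]
Then $N+N^\top=2\int_0^\infty(PAP)'\,ds=2A$. Fix $u\in\R^d$ and let $z(s)=A(T+sI)^{-1}u$. In an orthonormal eigenbasis of $T$, with eigenvalues $\tau_k$, the $k$th coordinate of $T^{-1/2}N^\top u$ is
\[
2\int_0^\infty\frac{s\sqrt{\tau_k}}{(\tau_k+s)^2}\,z_k(s)\,ds.
\]
For every $\tau>0$ we have $\int_0^\infty s^2\tau(\tau+s)^{-4}ds=1/3$. The Cauchy--Schwarz inequality in each coordinate therefore gives
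\[
u^\top NT^{-1}N^\top u\le\frac43\int_0^\infty|z(s)|^2ds=\frac43\,u^\top\D_T[A^2]u.\qedhere
\]
\end{proof}

\section{The Supermartingale}\label{app:super}

In this section $b=1$. For $T\succeq4I$, define
\[
\rho(T)=T+3\log(T/4),\qquad B(y,T)=F_{\rho(T)}(y).
\]
Then $\rho(T)\succeq T$, and $B(y,T)$ is nondecreasing in $T$ on $\{T\succeq4I\}$. If $T\succeq4I$ fails, we set $B(y,T)=0$. Put $\kappa(x)=1/3$ for $|x|\le1$ and $\kappa(x)=5/3$ for $|x|>1$. Derivatives of $B$ are taken in its first argument. The following lemma is the operator form of Delyon's inequality.

\begin{lemma}\label{lem:jump}
If $T-\kappa(x)xx^\top\succeq4I$, then
\[
B\big(y+x,\,T-\kappa(x)xx^\top\big)\le\big(1+\partial_x+\tfrac13\partial_x^2\big)B(y,T).
\]
\end{lemma}

\begin{proof}
Write $\partial=\partial_x$ and $p_t=1+t\partial+t^2\partial^2/3$. Let $(R_t)_{0\le t\le1}$ be a path of positive definite matrices with $R_1=\rho(T)$ and
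\[
R_t'=\tfrac{2t}{3}xx^\top+2tH_t,\qquad H_t\succeq0.
\]
Put $\Psi(t)=(p_tF_{R_t})(y+(1-t)x)$. Expanding the product shows that
\[
\big(\partial+\tfrac{2t}3\partial^2\big)+p_t\big(-\partial+\tfrac t3\partial^2\big)=\tfrac{t^3}9\partial^4.
\]
Let $h=\Delta_{H_t}F_{R_t}\ge0$ and $q_t=t^2x^\top R_t^{-1}x$. By \eqref{eq:heat} and Lemma~\ref{lem:convex}(iii) applied to $tx$,
\begin{equation}\label{eq:Psi}
\Psi'(t)=\tfrac{t^3}9\partial^4F_{R_t}+t\,p_th\ \ge\ \tfrac{t^3}9\partial^4F_{R_t}+t\big(\tfrac14-\tfrac13q_t\big)h,
\end{equation}
where all functions are evaluated at $y+(1-t)x$. Since $\Psi(1)$ is the right side of the lemma, it suffices to choose the path so that $\Psi'\ge0$ and $R_0\succeq\rho(T-\kappa(x)xx^\top)$.

Suppose first that $|x|\le1$. Take $T_t=T-\frac13(1-t^2)xx^\top$ and $R_t=\rho(T_t)$. Then $R_0=\rho(T-\kappa(x)xx^\top)$ and $H_t=\D_{T_t}[xx^\top]$. Also $q_t\le1/4$, because $R_t\succeq T_t\succeq4I$. Let $N$ be given by Lemma~\ref{lem:matrix} for $T_t$ and $A=xx^\top$. Since $A^2\preceq A$,
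\[
NR_t^{-1}N^\top\preceq NT_t^{-1}N^\top\preceq\tfrac43H_t.
\]
Lemma~\ref{lem:convex}(ii) gives $\partial^4F_{R_t}\ge-\frac43h$. Hence $\Psi'(t)\ge t(-\frac4{27}+\frac16)h\ge0$.

Suppose next that $|x|>1$. Take $R_t=\rho(T)-\frac53(1-t^2)xx^\top$. Then $R_0\succeq\rho(T-\frac53xx^\top)$ by monotonicity of the logarithm, and $H_t=\frac43xx^\top$. Also $R_t\succeq4I+\frac53t^2xx^\top$, so $q_t\le3/5$. Lemma~\ref{lem:convex}(ii) with $N=xx^\top$ gives $t^2\partial^4F_{R_t}\ge-q_t\partial^2F_{R_t}$. Hence
\[
\Psi'(t)\ge t\Big(-\frac1{15}+\frac43\cdot\frac1{20}\Big)\partial^2F_{R_t}=0.\qedhere
\]
\end{proof}

Now let $X$ be a centered square integrable random vector, and put
\[
A=\tfrac23\E[XX^\top\mathbf 1\{|X|\le1\}],\qquad A'=\tfrac23\E[XX^\top\mathbf 1\{|X|>1\}],\qquad v(x)=\kappa(x)xx^\top+A+\tfrac52A'.
\]
When $X$ has the conditional law of $X_k$ given $\F_{k-1}$, the matrix $v(X_k)$ is the increment $V_k^{(1)}-V_{k-1}^{(1)}$.

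\begin{lemma}\label{lem:step}
Let $T\succeq4I$. Suppose that either
\begin{enumerate}
\item[(a)] $T-v(X)\succeq4I$ almost surely, or
\item[(b)] $f=g^4$ for a nonnegative convex function $g$ that is not identically zero.
\end{enumerate}
Then $\E B(y+X,T-v(X))\le B(y,T)$ for every $y$.
\end{lemma}

\begin{proof}
If $T-A-\frac52A'\succeq4I$ fails, then we are in case (b), the left side is zero, and there is nothing to prove. Otherwise put
\[
\widetilde T=T-A-\tfrac32A'\succeq4I+A'.
\]
We first show that, almost surely,
\begin{equation}\label{eq:pointwise}
B(y+X,T-v(X))\le\big(1+\partial_X+\tfrac13\partial_X^2\big)B(y,\widetilde T).
\end{equation}
When $T-v(X)\succeq4I$, this follows from $T-v(X)\preceq\widetilde T-\kappa(X)XX^\top$ and Lemma~\ref{lem:jump}. This settles case (a). In case (b), we must also check that the right side is always nonnegative. The function $G=B(\cdot,\widetilde T)^{1/4}$ is positive and smooth, and it is convex by Minkowski's inequality. Therefore
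\[
\big(1+\partial_x+\tfrac13\partial_x^2\big)G^4=G^2(G+2\partial_xG)^2+\tfrac43G^3\partial_x^2G\ge0.
\]

Let $R=\rho(\widetilde T)$. Taking expectations in \eqref{eq:pointwise} gives
\begin{equation}\label{eq:averaged}
\E B(y+X,T-v(X))\le F_R(y)+\tfrac12\Delta_{A+A'}F_R(y).
\end{equation}
Let $N_0$ be given by Lemma~\ref{lem:matrix} for the matrices $\widetilde T+A$ and $A$, and put $N=(N_0+A')/2$. Then $N+N^\top=A+A'$, and the right side of \eqref{eq:averaged} is $F_R+\Delta_NF_R$. Since $R\succeq\widetilde T$,
\[
NR^{-1}N^\top\preceq\tfrac12N_0\widetilde T^{-1}N_0^\top+\tfrac12A'\widetilde T^{-1}A'.
\]
The second term is at most $A'/2$, because $A'\preceq\widetilde T$. For the first, note that $A\preceq\frac23I$, so that $\widetilde T+A\preceq\frac76\widetilde T$ and $A^2\preceq A$. Lemma~\ref{lem:matrix} and \eqref{eq:concave} give
\[
\tfrac12N_0\widetilde T^{-1}N_0^\top\preceq\tfrac79\D_{\widetilde T+A}[A^2]\preceq\log(\widetilde T+A)-\log\widetilde T\preceq3(\log T-\log\widetilde T).
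\]
Adding these bounds,
\[
R+N+N^\top+NR^{-1}N^\top\preceq\widetilde T+A+\tfrac32A'+3\log(T/4)=\rho(T).
\]
By Lemma~\ref{lem:convex}(i), the right side of \eqref{eq:averaged} is at most $F_{\rho(T)}(y)=B(y,T)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:unbounded}}\label{app:main}

By scaling, we may assume that $b=1$. Put
\[
T_k=\Sigma+5I-V_k^{(1)},\qquad M_k=B(S_k,T_k).
\]
The matrices $T_k$ are nonincreasing in $k$. For $\sigma\ge0$ we have $3\log((\sigma+5)/4)\le1+3\log(1+\sigma)$, so $\rho(T_0)\preceq\Sigma_1\preceq\Gamma$. Consequently,
\begin{equation}\label{eq:ends}
M_0\le\E f(Z_\Gamma),\qquad\text{and}\qquad M_k\ge f(S_k)\ \text{ whenever }V_k^{(1)}\preceq\Sigma.
\end{equation}
We apply Lemma~\ref{lem:step} to the conditional law of $X_k$ given $\F_{k-1}$, with $y=S_{k-1}$ and $T=T_{k-1}$.

\paragraph{Convex order.}
Suppose that $V_n^{(1)}\preceq\Sigma$ almost surely, and let $f$ be convex and Lipschitz. Condition (a) holds at each step $k\le n$, so $(M_k)_{k\le n}$ is an integrable supermartingale. By \eqref{eq:ends}, $\E f(S_n)\le\E f(Z_\Gamma)$. Every convex function on $\R^d$ is an increasing limit of convex Lipschitz functions. This proves the last assertion of both theorems.

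\paragraph{Tail bounds.}
Let $U=\{\max_{j\le m}\ell_j\ge0\}$ be a finite union of closed half-spaces, and define
\[
Q(U)=\PP\big(S_k\in U\text{ and }V_k^{(1)}\preceq\Sigma\text{ for some }k\ge0\big).
\]
For $\lambda\in[0,\infty)^m$, let $g=\max_j(1+\lambda_j\ell_j)_+$. This function is convex, nonnegative, and at least $1$ on $U$.

For Theorem~\ref{thm:unbounded}, take $f=g^4$. Once $T_k\succeq4I$ fails, it fails at all later times and $M$ stays at zero. Together with Lemma~\ref{lem:step}(b), this shows that $(M_k)$ is a nonnegative supermartingale. By \eqref{eq:ends} and Ville's maximal inequality,
\[
Q(U)\le\PP\Big(\sup_kM_k\ge1\Big)\le\E[g(Z_\Gamma)^4].
\]

For Theorem~\ref{thm:main}, take $f=g$, and let $\nu$ be the first $k$ at which $V_k\preceq\Sigma$ fails. On the event $\{k\le\nu\}\in\F_{k-1}$, we have $T_{k-1}\succeq5I$ and $V_k-V_{k-1}\preceq I$, so condition (a) holds. Thus $(M_{k\wedge\nu})$ is a nonnegative supermartingale. The event defining $Q(U)$ can occur only at a time $k<\nu$, and hence $Q(U)\le\E g(Z_\Gamma)$.

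In both cases, we minimize over $\lambda$ and apply Theorem~\ref{thm:majorant} to the nondegenerate Gaussian vector $Z_\Gamma$. This gives $Q(U)\le c_\alpha\PP(Z_\Gamma\in U)$, with $\alpha=4$ and $\alpha=1$ respectively. The set function $Q$ is monotone and continuous along increasing unions, so \eqref{eq:extend} yields the stated bounds for every convex set.\qed

\section{Proof of Corollary~\ref{cor:freedman}}\label{app:freedman}

We use Theorem 1.2 of \citet{tropp2011}. It states that if $D_i$ are symmetric $d\times d$ martingale differences with $D_i\preceq rI$, then
\[
\PP\left(\lambda_{\max}\Big(\sum_{i\le k}D_i\Big)\ge t\text{ and }\sum_{i\le k}\E[D_i^2|\F_{i-1}]\preceq\sigma^2I\text{ for some }k\right)\le d\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big).
\]
Put $L=\log(d/\eta)$, $r=2\delta^2/L$ and $P=\Sigma+(b^2/r)I$. The matrices $Y_i=P^{-1/2}X_iX_i^\top P^{-1/2}$ satisfy $0\preceq Y_i\preceq rI$. Let $D_i=Y_i-\E[Y_i|\F_{i-1}]$. If $\langle S\rangle_k\preceq\Sigma$, then
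\[
\sum_{i\le k}\E[D_i^2|\F_{i-1}]\preceq rP^{-1/2}\langle S\rangle_kP^{-1/2}\preceq rI.
\]
With $t=3\delta$ and $\sigma^2=r$, Tropp's bound is at most $de^{-L}=\eta$. Outside an event of probability at most $\eta$, every $k$ with $\langle S\rangle_k\preceq\Sigma$ therefore satisfies
\[
V_k=\langle S\rangle_k+\tfrac13\big([S]_k-\langle S\rangle_k\big)\preceq\Sigma+\delta P=\Lambda.
\]
Now apply Theorem~\ref{thm:main} with $\Lambda$ in place of $\Sigma$.\qed

\section{Proof of Proposition~\ref{prop:optimal}}\label{app:optimal}

Let $Z$ be standard normal, and let $c_1,c_2,\dots$ denote positive universal constants. Throughout, $n$ is large. Let $\chi$ be a sum of $m$ independent signs divided by $\sqrt m$. By the central limit theorem in the $L^1$-Wasserstein distance, we can choose $m$ so that $|\E h(\chi)-\E h(Z)|\le n^{-2}$ for every $1$-Lipschitz function $h$.

Define $Y_0=0,Y_1,\dots,Y_n$ as follows. For $0\le j<n$, put $r=n-j-1$. If
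\begin{equation}\label{eq:rule}
n^{2/3}\le r\le n/2-1\qquad\text{and}\qquad|Y_j|\le\sqrt r/2,
\end{equation}
let $Y_{j+1}-Y_j$ be a fresh sign $\varepsilon$. Otherwise let it be a fresh copy of $\chi$. We regard each of these increments as a block of $m$ martingale steps, with zeros added in the first case. The steps are bounded by one and have predictable absolute values. The observed and predictable variations therefore agree, and $V_{nm}=n$.

Let $u_r(y)=\E|y+\sqrt rZ|$, so that $u_{r+1}(y)=\E u_r(y+Z)$. For $r>0$, the function $u_r''$ is twice the density of $\sqrt rZ$. Hence $u_r^{(4)}(y)\le-c_1r^{-3/2}$ for $|y|\le\sqrt r/2$, and $\|u_r^{(6)}\|_\infty\le c_2r^{-5/2}$. For such $y$ and large $r$, Taylor's formula gives
\[
\E u_r(y+\varepsilon)-u_{r+1}(y)=-\tfrac1{12}u_r^{(4)}(y)+O(r^{-5/2})\ge c_3r^{-3/2}.
\]
Each $u_r$ is $1$-Lipschitz, so $\E u_r(y+\chi)-u_{r+1}(y)\ge-n^{-2}$ for all $y$. Summing the increments of $\E u_{n-j}(Y_j)$, we obtain
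\begin{equation}\label{eq:gain}
\E|Y_n|-\sqrt{2n/\pi}\ \ge\ c_3\sum_{n^{2/3}\le r\le n/2-1}r^{-3/2}\,\PP\big(|Y_{n-r-1}|\le\sqrt r/2\big)-\frac1n.
\end{equation}

Fix a smooth function $\psi$ with $\mathbf 1_{[-1/4,1/4]}\le\psi\le\mathbf 1_{[-1/2,1/2]}$. Conditionally on the past, every increment $Y_{j+1}-Y_j$ is symmetric, with variance one and fourth moment at most three. Replacing the increments by standard normal variables, starting from the last, gives
\[
\big|\E\psi(Y_j/\sqrt r)-\E\psi(\sqrt{j/r}\,Z)\big|\le c_4n/r^2.
\]
For $r$ as in \eqref{eq:rule} and $j=n-r-1$, the Gaussian term is at least $c_5\sqrt{r/n}$, while $n/r^2\le n^{-1/6}\sqrt{r/n}$. Each probability in \eqref{eq:gain} is thus at least $\frac12c_5\sqrt{r/n}$, and
\[
\E|Y_n|\ge\sqrt{2n/\pi}+c_6\frac{\log n}{\sqrt n}.
\]
Since $\sqrt{n+w}\le\sqrt n+w/(2\sqrt n)$, it follows that $\E|Y_n|>\E|\sqrt{n+w}\,Z|$ whenever $w<c_6\log n$. This proves the assertion for $d=1$.

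Finally, run $d$ independent copies of this martingale, one after another, in the $d$ coordinates. The steps have length at most one, and $V_N=nI$ for $N=dnm$. Choose $a$ strictly between $\E|\sqrt{n+w}\,Z|$ and $\E|Y_n|$, and let $K$ be the centered $\ell_1$-ball of radius $ad$. By the law of large numbers, $\PP(S_N\notin K)\to1$ and $\PP(Z_{(n+w)I}\notin K)\to0$ as $d\to\infty$.\qed

\end{document}
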